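# Exact Constants for Pointwise Adaptive Estimation under a Riesz Transform of Unknown Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Sobolev function supported in the unit ball is observed through its Riesz transform in Gaussian white noise, and the order of the transform is unknown. We find the exact asymptotics of the minimax risk for estimating the function, or a partial derivative, at a point. The rate is logarithmic, and the constant is determined by the hyperbolic metric of the ball. Adaptation to the smoothness multiplies the error by exactly 2. For non-negative functions the optimal rate is polynomial, and adaptation does not affect it.

**Mathematics Subject Classifications:** 62G05, 62G20

**Key Words:** Adaptive estimation, Blind deconvolution, Exact constants, Fractional Laplacian, Minimax risk, Riesz potential.

**Short title:** Riesz transform of unknown order

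## 1 Introduction

Write $|\cdot|$ for the Euclidean norm in $\mathbf R^d$ and $\hat f(\omega)=\int f(x)e^{-ix^T\omega}dx$. For $s>-d$ let $\Lambda^s=(-\Delta)^{s/2}$ be the operator that multiplies $\hat f$ by $|\omega|^s$. Away from the support of $f$,

$$\Lambda^sf(x)=A(s)\int f(y)|x-y|^{-d-s}dy,\qquad A(s)=\frac{2^s\,\Gamma((d+s)/2)}{\pi^{d/2}\,\Gamma(-s/2)},\tag{1}$$

and for $s<0$ this holds everywhere (Landkof (1972)). The Riesz transform, or Riesz potential, of order $\gamma\in[0,d)$ is $R_\gamma=\Lambda^{-\gamma}$. We observe

$$dY_\varepsilon(t)=(R_\gamma f)(t)\,dt+\varepsilon\,dW(t),\qquad t\in\mathbf R^d,\tag{2}$$

with $W$ a Brownian sheet, and we wish to estimate a derivative of $f$ of order $r\ge0$ at a point $x_0$. The function $f$ lies in a Sobolev ball of smoothness $\beta$ and radius $L$. Throughout,

$$\ell=\log\varepsilon^{-1},\qquad \kappa=\kappa(\beta)=\beta-r-d/2>0 .$$

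When $\gamma$ is known, the minimax rate is $\varepsilon^{\kappa/(\beta+\gamma)}$ (Donoho and Low (1992)). Adaptation to $(\beta,L)$ replaces $\varepsilon$ by $\varepsilon\sqrt\ell$, a phenomenon discovered by Lepski (1990). Klemelä and Tsybakov (2004) found the exact adaptive constant in the model (2), extending Tsybakov (1998) and Klemelä and Tsybakov (2001). Their kernel, bandwidths and thresholds all depend on the third parameter $\gamma$. In deblurring, this parameter describes the strength of the blur, and it may be no better known than $\beta$. We ask whether one can adapt to it too, and at what price.

On the whole Sobolev ball one cannot, because $R_\gamma f=R_{\gamma+\delta}\Lambda^\delta f$. However, $\Lambda^\delta$ destroys compact support unless $\delta$ is an even integer. We therefore assume that $f$ vanishes outside the unit ball, and we obtain the following answer.

- If $(\beta,L)$ is known and $\gamma$ is not, the minimax error is asymptotically $\frac12c_{\beta,L}\ell^{-\kappa}$. The constant $c_{\beta,L}$ is explicit and proportional to $(1-|x_0|^2)^\kappa$. It is the same whether $\gamma$ ranges over an interval or over two points.

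- If $\beta$ is also unknown, the optimal error is $c_{\beta,L}\ell^{-\kappa}$, exactly twice as large. If $\beta$ is known and $L\in[L_*,L^*]$, the factor 2 becomes $2L^*/(L_*+L^*)$.

- If $f\ge0$ and $\gamma$ ranges over an interval in $[0,d/2)$ of length less than 2, the minimax rate is $(\varepsilon\ell)^{\kappa/(\beta+d/2)}$. It is attained without knowledge of $(\beta,L)$.

For example, if $d=1$, $r=0$ and $\beta=1$, the minimax mean squared error is equivalent to $L^2(1-x_0^2)/(8\ell)$, and the adaptive one to $L^2(1-x_0^2)/(2\ell)$.

Most work on unknown operators assumes a second sample that carries information on the operator; see Johannes (2009) and Johannes and Schwarz (2013). Without such a sample, Matias (2002), Butucea and Matias (2005) and Butucea, Matias and Pouet (2008) treat supersmooth noise with unknown scale or index. The last paper is the closest to our question. There the index is identified because the noise is smoother than the signal, and not knowing it costs nothing in the rate. Such a separation is impossible in (2), where kernel and signal both have polynomial decay in frequency. Analyticity of $\hat f$ is used by Meister (2007), who assumes the characteristic function of the noise to be known near the origin, and by Gassiat, Le Corff and Lehéricy (2022), who assume that the noise has independent components. These results concern rates. For a known supersmooth kernel, Efromovich (1997) obtained exact constants at logarithmic rates, and adaptation is then free. A loss in the constant under adaptation is known for analytic classes (Efromovich (1998)). We know of no earlier rate or constant for (2) with unknown order.

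The uniqueness property behind identifiability goes back to Riesz (1938). Logarithmic stability estimates for it, with unspecified constants, were proved by Rüland and Salo (2020) and García-Ferrero and Rüland (2020). We need a local version with the sharp constant, and Lemmas 1 and 2 provide it. The hyperbolic substitution in their proofs is classical for the finite Hilbert transform (Koppelman and Pincus (1959)). The operator $V_\sigma$ of Section 3 is, up to weights, the Berezin transform studied by van Dijk and Hille (1997). The passage from a modulus of continuity to the risk follows the optimal recovery approach of Donoho (1994).

## 2 Definition of the estimators and the results

Let $U$ be the open unit ball. Fix $x_0\in U$ and a multi-index $\alpha$ of order $r$, and put $T(f)=\partial^\alpha f(x_0)$.

**Scale of classes.** Define

$$\mathcal F_{\beta,L}=\{f\in L_1:\ \operatorname{supp}f\subset\bar U,\ \rho_\beta(f)\le L\},\qquad \rho_\beta^2(f)=(2\pi)^{-d}\int|\omega|^{2\beta}|\hat f(\omega)|^2d\omega .$$

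The pair $(\beta,L)$ ranges over $B=[\beta_*,\beta^*]\times[L_*,L^*]$, where $r+d/2<\beta_*\le\beta^*<\infty$ and $0<L_*\le L^*<\infty$. The support condition gives $|\hat f|\le C\|f\|_2$, so at least half of $\int|\hat f|^2$ comes from outside a fixed ball. Hence $\|f\|_2$, $\|f\|_1$ and $|T(f)|$ are bounded uniformly over the scale.

**Set of orders.** We assume that $\gamma\in\mathcal G$, where $\mathcal G\subset[0,d)$ is a known compact set with at least two points, and no two distinct points of $\mathcal G$ differ by an even integer. The main example is an interval of length less than 2. The zeros of $A$ are simple and lie at $0,2,4,\dots$, so

$$|A(\delta)|\ge c|\delta|,\qquad |A(2d-\delta)|\ge c|\delta|\qquad\text{for }\delta\in\mathcal G-\mathcal G.\tag{3}$$

**Kernel function.** For a bounded real radial function $w$ put

$$T_w(f)=(2\pi)^{-d}\int(i\omega)^\alpha e^{ix_0^T\omega}w(\omega)\hat f(\omega)\,d\omega .$$

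If $w$ has compact support, then $T_w(f)=\int K_wf$, where

$$K_w(x)=(2\pi)^{-d}\int(i\omega)^\alpha w(\omega)e^{i(x_0-x)^T\omega}d\omega .$$

For $0<\eta<1/2$ fix a smooth radial function $0\le\chi_\eta\le1$ that equals 1 for $|\omega|\le1-2\eta$ and 0 for $|\omega|\ge1-\eta$. Let $K^\eta$ be the kernel $K_w$ with $w=\chi_\eta(\cdot/N_\varepsilon)$, where

$$N_\varepsilon=\frac{\ell}{\pi}\cdot\frac{2}{1-|x_0|^2}.\tag{4}$$

The second factor is the density of the Poincaré metric of $U$ at $x_0$.

**Fitting pairs.** Let $y_{\gamma,f}(t)=\int_0^{t_1}\cdots\int_0^{t_d}R_\gamma f$, so that $Y_\varepsilon=y_{\gamma,f}+\varepsilon W$. Put

$$\|y\|_*=\int|y(t)|(1+|t|)^{-2d}dt .$$

Since $y_{\gamma,f}(t)=O((1+|t|)^\gamma)$, its norm is finite. Since $EW^2(t)\le|t|^d$, all moments of $\|W\|_*$ are finite.

A *pair* $(\gamma,f)$ consists of $\gamma\in\mathcal G$ and a function $f$ supported in $\bar U$ with $\|f\|_1<\ell$. A pair *fits* if $\|Y_\varepsilon-y_{\gamma,f}\|_*<\varepsilon\ell$.

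**Adaptive estimator.** Fix a sequence of pairs whose functions $y_{\gamma,f}$ are $\|\cdot\|_*$-dense among those of all pairs. Let $(\tilde\gamma,\tilde f)$ be the first one that fits, and define

$$T^*_\varepsilon=\int K^{\eta_\varepsilon}\tilde f .$$

Here $\eta_\varepsilon\to0$ slowly, as specified in Section 4.1. This estimator depends neither on $B$ nor on the loss.

**Estimator for known smoothness.** Put $L(f)=\max\{L_*,\rho_\beta(f)\}$. Let $T_\varepsilon^\circ$ be the minimizer of

$$t\mapsto\sup\big\{|t-T(f)|/L(f):\ (\gamma,f)\text{ fits},\ f\in\mathcal F_{\beta,L^*}\big\}.$$

By separability the supremum can be restricted to a fixed countable set of pairs, so $T^\circ_\varepsilon$ is measurable. Both estimators are set to 0 when no eligible pair fits.

**Optimal constant.** Let $I(d,\alpha)=(2\pi)^{-d}\int_{|\xi|=1}\xi^{2\alpha}d\xi$, with counting measure if $d=1$. Define

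$$c_{\beta,L}=L\left(\frac{I(d,\alpha)}{2\kappa}\right)^{1/2}\left(\frac{\pi(1-|x_0|^2)}{2}\right)^{\kappa},\qquad\psi_{\beta,L}=c_{\beta,L}\,\ell^{-\kappa}.$$

Equivalently, $\psi_{\beta,L}^2=L^2(2\pi)^{-d}\int_{|\omega|>N_\varepsilon}\omega^{2\alpha}|\omega|^{-2\beta}d\omega$. By the Cauchy inequality,

$$|T_w(f)|\le\theta^{-\kappa}\rho_\beta(f)\,\psi_{\beta,1}\quad\text{if }|w|\le1\text{ and }w(\omega)=0\text{ for }|\omega|<\theta N_\varepsilon.\tag{5}$$

**The results.** The maximal risk now includes a supremum over the order:

$$\mathcal R_{\varepsilon,\beta,L}(T_\varepsilon)=\sup_{\gamma\in\mathcal G}\ \sup_{f\in\mathcal F_{\beta,L}}E_{\gamma,f}|T_\varepsilon-T(f)|^p .$$

**Theorem 1** *Let $p>0$ and $\beta_*<\beta^*$. Then*

$$\limsup_{\varepsilon\to0}\sup_{(\beta,L)\in B}\mathcal R_{\varepsilon,\beta,L}(T^*_\varepsilon)\,\psi_{\beta,L}^{-p}\le1,\tag{6}$$

$$\liminf_{\varepsilon\to0}\inf_{T_\varepsilon}\sup_{(\beta,L)\in B}\mathcal R_{\varepsilon,\beta,L}(T_\varepsilon)\,\psi_{\beta,L}^{-p}\ge1.\tag{7}$$

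*Moreover, if $\limsup\mathcal R_{\varepsilon,\beta,L}(T_\varepsilon)\psi_{\beta,L}^{-p}<1$ for one $(\beta,L)$, then*

$$\liminf_{\varepsilon\to0}\mathcal R_{\varepsilon,\beta',L'}(T_\varepsilon)\,\psi_{\beta,L}^{-p}>0\quad\text{for all }L'>0,\ \ \beta<\beta'<\beta+\operatorname{diam}\mathcal G.\tag{8}$$

Thus an estimator that improves the constant on one class misses the rate on slightly smoother classes.

**Theorem 2** *Let $p\ge1$ and let $\beta>r+d/2$ be fixed. Then*

$$\lim_{\varepsilon\to0}\inf_{T_\varepsilon}\sup_{L\in[L_*,L^*]}\mathcal R_{\varepsilon,\beta,L}(T_\varepsilon)\,\psi_{\beta,L}^{-p}=\left(\frac{L^*}{L_*+L^*}\right)^p,$$

*and $T_\varepsilon^\circ$ attains this limit. In particular, the minimax risk on a single class is $(1+o(1))(\psi_{\beta,L}/2)^p$.*

**Non-negative functions.** Let $\mathcal R^+_{\varepsilon,\beta,L}$ be the maximal risk under the further restriction $f\ge0$. We take $\mathcal G\subset[0,d/2)$, which is the range in which such functions have square integrable transforms.

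Fix non-negative $\phi_0,\phi_1\in C_c^\infty$ such that $\phi_0\not\equiv0$ is supported outside $\bar U$ and $\phi_1=1$ on $2U$. Let $\hat\gamma$ be the smallest minimizer of $|\int\Lambda^s\phi_0\,dY_\varepsilon|$ over $s\in\mathcal G$. Put $w_0=\chi_{1/4}$ and $w_j=w_0(2^{-j}\cdot)-w_0(2^{1-j}\cdot)$ for $j\ge1$. Let $X_j$ be the value of the process $s\mapsto\int\Lambda^sK_{w_j}dY_\varepsilon$ at $s=\hat\gamma$, and define

$$T_\varepsilon^+=\mathbf 1\Big\{\int\phi_1dY_\varepsilon>\varepsilon\ell\Big\}\sum_{j\ge0:\ 2^j\le1/\varepsilon}X_j\,\mathbf 1\big\{|X_j|>\varepsilon\ell\,2^{j(d+r)}\big\}.$$

**Theorem 3** *Let $p>0$ and $\mathcal G=[\gamma_*,\gamma^*]$, where $0\le\gamma_*<\gamma^*<\min(d/2,\gamma_*+2)$. Put $\vartheta=\kappa/(\beta+d/2)$. Then*

$$\limsup_{\varepsilon\to0}\sup_{(\beta,L)\in B}\mathcal R^+_{\varepsilon,\beta,L}(T_\varepsilon^+)\,(\varepsilon\ell)^{-p\vartheta}<\infty,$$

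*and for every $(\beta,L)\in B$,*

$$\liminf_{\varepsilon\to0}\inf_{T_\varepsilon}\mathcal R^+_{\varepsilon,\beta,L}(T_\varepsilon)\,(\varepsilon\ell)^{-p\vartheta}>0 .$$

So for non-negative functions an unknown order acts like the order $d/2$, however small $\gamma^*$ is. We do not determine the constant in this case. The theorems are proved in Section 4.

**Remark 1. The assumptions.** If $\gamma$ and $\gamma+2j$ both lie in $\mathcal G$ for an integer $j\ge1$, then $(\gamma,f)$ and $(\gamma+2j,(-\Delta)^jf)$ generate the same law, and no consistent estimator exists. Klemelä and Tsybakov (2004) add $\|R_\gamma f\|_2^2$ to $\rho_\beta^2(f)$ in the definition of the class. This does not change Theorems 1 and 2, since that term tends to 0 for the functions of Lemma 4.

**Remark 2. Other supports.** A dilation multiplies $\varepsilon$ and $\Lambda$ by constants, which does not affect the proofs. Theorems 1 and 2 therefore hold for the ball with centre $x_c$ and radius $a$, with $N_\varepsilon=2a\ell/(\pi(a^2-|x_0-x_c|^2))$. By inclusion, $\ell^{-\kappa}$ is the optimal rate when $U$ is replaced by any bounded open set containing $x_0$. The exact constant for such sets remains open.

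**Remark 3. Exterior observations.** Suppose that $\gamma$ is known and is not an even integer, but that (2) is observed only outside $U$. For $p\ge1$ the minimax risk is then $(1+o(1))\psi_{\beta,L}^p$; see Section 4.5. Not knowing $(\gamma,\beta)$ thus costs exactly as much as losing all the observations on the support.

## 3 Preliminary lemmas

The letters $C,c$ denote positive constants. They may depend on $d,\alpha,x_0,\mathcal G,B,p$ and on the quantities fixed in each statement. We write $H^n$ for the usual $L_2$ Sobolev space on $\mathbf R^d$.

For $g\in L_1$ supported in $\bar U$ and $\sigma>0$ put

$$V_\sigma g(z)=\int g(y)\,[z,y]^{-\sigma}dy,\quad z\in U,\qquad [z,y]^2=1-2z^Ty+|z|^2|y|^2 .$$

This is the exterior potential of $g$ after inversion. Indeed, with $x^*=x/|x|^2$,

$$\int g(y)|x-y|^{-\sigma}dy=|x|^{-\sigma}V_\sigma g(x^*),\qquad|x|>1.\tag{9}$$

For $x_1\in U$ define

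$$M(x)=\frac{(1-|x_1|^2)(x-x_1)-|x-x_1|^2x_1}{[x,x_1]^2},\qquad J(x)=\frac{1-|x_1|^2}{[x,x_1]^2}.$$

We use the following standard facts (Ahlfors (1981)). The Möbius map $M$ is a diffeomorphism near $\bar U$, maps $U$ onto $U$, and sends $x_1$ to 0. The matrix $M'(x)/J(x)$ is orthogonal, and it is the identity at $x_1$, where $J(x_1)=(1-|x_1|^2)^{-1}$. Finally, $[Mz,My]^2=J(z)J(y)[z,y]^2$. A change of variables then shows that

$$g=J^{d-\sigma/2}\,(g_0\circ M)\ \text{ on }\bar U\quad\Longrightarrow\quad V_\sigma g=J^{\sigma/2}\,(V_\sigma g_0)\circ M.\tag{10}$$

The first lemma bounds the local low-frequency content of $g$ by its exterior potential.

**Lemma 1** *Fix $0<a<1$, $x_1\in U$, $n\ge1$ and a function $k$ with $\hat k\in C_c^\infty(U)$. For all $\sigma\in[2d,4d]$, $N\ge1$ and $g\in L_1$ supported in $a\bar U$,*

$$\Big|\int g(x)k(N(x-x_1))\,dx\Big|\le C\Big(e^{\frac\pi2(1-|x_1|^2)N}\sup_U|V_\sigma g|+N^{-n}\|g\|_1\Big).$$

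**Proof.** Put $S=\sup_U|V_\sigma g|$. We first show that, for fixed $\theta<1$ and all $N>0$,

$$|\hat g(\omega)|\le C\big(e^{\pi N/2}S+e^{-cN}\|g\|_1\big),\qquad|\omega|\le\theta N.\tag{11}$$

Fix a unit vector $\xi$ and let $\mu=\sigma-d+1\ge2$. The integral of $|x-y|^{-\sigma}$ over the hyperplane $\{x:\xi^Tx=t\}$ is a constant times $|t-\xi^Ty|^{-\mu}$. Integrating (9) over this hyperplane gives

$$\Big|\int g(y)(1-\xi^Ty/t)^{-\mu}dy\Big|\le S,\qquad|t|>1 .$$

Substitute $\xi^Ty=\tanh u$ and $1/t=\tanh v$, so that $1-\xi^Ty/t=\cosh(u-v)/(\cosh u\cosh v)$. Let $\nu$ be the image of the signed measure $\cosh^\mu(u)\,g(y)dy$ under $y\mapsto u$. The last inequality becomes

$$|\nu*\operatorname{sech}^\mu|\le S\operatorname{sech}^\mu .$$

The Fourier transform of $\operatorname{sech}^\mu$ is $2^{\mu-1}|\Gamma((\mu+i\lambda)/2)|^2/\Gamma(\mu)$. By Stirling's formula it is at least $ce^{-\pi|\lambda|/2}$. Since $a<1$, the total variation of $\nu$ is at most $C\|g\|_1$. Hence

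$$|\hat\nu(\lambda)|\le C\min\{Se^{\pi|\lambda|/2},\ \|g\|_1\}.$$

Now $\hat g(s\xi)=\int Q\,d\nu$ with $Q(u)=e^{-is\tanh u}\operatorname{sech}^\mu u$, and $|\hat Q|\le C$. In the strip $|\operatorname{Im}u|\le b<\pi/2$ the function $Q$ is holomorphic and $|\operatorname{Im}\tanh u|\le\tan b$. Shifting the contour gives $|\hat Q(\lambda)|\le Ce^{|s|\tan b-b|\lambda|}$. Choose $b$ so small that $\theta\tan b<b$. Splitting Parseval's integral for $\int Q\,d\nu$ at $|\lambda|=N$ proves (11).

Next choose $\theta_0<\theta<1$ with $\operatorname{supp}\hat k\subset\theta_0U$, and put $N'=N/J(x_1)$. Take $\zeta\in C_c^\infty(U)$ equal to 1 near $x_1$, with $J>J(x_1)\theta_0/\theta$ on its support. Since $k$ is a Schwartz function, inserting $\zeta$ changes the integral in the lemma by $O(N^{-n}\|g\|_1)$. With $g_0$ as in (10), the new integral equals $\int g_0\Phi$, where

$$\Phi(Mx)=J(x)^{-\sigma/2}\zeta(x)\,k(N(x-x_1)).$$

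We have $|\hat\Phi|\le\|\Phi\|_1\le CN^{-d}$ and

$$\hat\Phi(\omega)=(2\pi)^{-d}\int\hat k(\omega')\int e^{i(N\omega'^T(x-x_1)-\omega^TM(x))}\,\zeta(x)J(x)^{d-\sigma/2}\,dx\,d\omega' .$$

For $|\omega|\ge\theta N'$ the $x$-gradient of the phase has length at least $J(x)|\omega|-\theta_0N\ge c|\omega|$, and all derivatives of the phase are $O(|\omega|)$. Repeated integration by parts gives $|\hat\Phi(\omega)|\le C|\omega|^{-n-d}$ in this region.

The function $g_0$ is supported in a fixed compact subset of $U$. By (10), $\|g_0\|_1\le C\|g\|_1$ and $\sup_U|V_\sigma g_0|\le CS$. Apply Parseval's identity to $\int g_0\Phi$. For $|\omega|\le\theta N'$ use (11) with $g_0$ and $N'$, and elsewhere use $|\hat g_0|\le C\|g\|_1$. ■

The next lemma shows that the exponent in Lemma 1 is sharp.

**Lemma 2** *Fix $\sigma>0$, $x_1\in U$ and a real radial function $k$ with $\hat k\in C_c^\infty(\mathbf R^d\setminus\bar U)$. There are real functions $u_N\in C^\infty(\mathbf R^d)$ supported in $\bar U$ such that, as $N\to\infty$,*

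*(i) $u_N(x_1+\cdot/N)\to k$ in every $H^n$;*

*(ii) $V_\sigma u_N$ and each of its derivatives are $O(e^{-\frac\pi2(1-|x_1|^2)N})$, uniformly on compact subsets of $U$.*

**Proof.** First let $x_1=0$. Write $\hat k(\omega)=\hat h(|\omega|)$, where $h$ is a real even Schwartz function on $\mathbf R$ and $\hat h$ vanishes on $[-\lambda_0,\lambda_0]$ for some $\lambda_0>1$. Define

$$G_N(\tanh u)=\cosh^2(u)\,e^{-u^2}h(Nu),\qquad G_N=0\ \text{ outside }(-1,1).$$

As a function of $\tau=\tanh u$, the factor $e^{-u^2}$ and all its derivatives vanish faster than any power of $1-\tau^2$. So $G_N$ is smooth. Since $|N\operatorname{artanh}(y/N)|\ge|y|$, each derivative of $y\mapsto G_N(y/N)$ is bounded by $C(1+|y|)^{-2}$. It converges pointwise, and hence in $L_1$, to the corresponding derivative of $h$.

Define the radial function $u_N$ by $\hat u_N(\omega)=N^{1-d}\hat G_N(|\omega|)$. The Fourier transform of $u_N(\cdot/N)$ is $N\hat G_N(N|\omega|)$. By the above it converges to $\hat k$ uniformly with any polynomial weight, which proves (i).

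The function $\hat G_N$ is even, entire, and bounded by a multiple of $e^{|\operatorname{Im}\lambda|}$. Also $|\operatorname{Im}\sqrt{\omega^T\omega}|\le|\operatorname{Im}\omega|$ for $\omega\in\mathbf C^d$. The Paley–Wiener theorem therefore gives $\operatorname{supp}u_N\subset\bar U$.

The mean of $[z,y]^{-\sigma}$ over the direction of $y$ is

$${}_2F_1\big(\tfrac\sigma2,\tfrac{\sigma-d}2+1;\tfrac d2;|z|^2|y|^2\big).$$

To verify this classical formula, write $[z,y]=|x-\xi|$ with $x=|y|z$ and $\xi=y/|y|$. The Taylor coefficients of the mean are then read off from

$$\Delta^j|x-\xi|^{-\sigma}=4^j(\tfrac\sigma2)_j(\tfrac{\sigma-d}2+1)_j\,|x-\xi|^{-\sigma-2j},\qquad\Delta^j|x|^{2j}=4^jj!\,(\tfrac d2)_j .$$

Each one-dimensional marginal of $u_N$ is $N^{1-d}G_N$, and the mean of $\xi_1^{2j}$ over the unit sphere is $(\frac12)_j/(\frac d2)_j$. Thus

$$\int|y|^{2j}u_N(y)\,dy=N^{1-d}\,\frac{(d/2)_j}{(1/2)_j}\int\tau^{2j}G_N(\tau)\,d\tau .$$

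Summing the series, we get

$$V_\sigma u_N(z)=N^{1-d}\int h(Nu)\,e^{-u^2}F(|z|^2\tanh^2u)\,du,\qquad F={}_2F_1\big(\tfrac\sigma2,\tfrac{\sigma-d}2+1;\tfrac12;\cdot\big).$$

The function $F$ is holomorphic in $\mathbf C\setminus[1,\infty)$. The function $\tanh^2$ maps the strip $|\operatorname{Im}u|<\pi/2$ into this set, and it tends to 1 as $\operatorname{Re}u\to\pm\infty$. Let $b=\pi/(2\lambda_0)$. For $|\operatorname{Im}u|\le b$ and $z$ in a compact subset of $U$, the argument of $F$ therefore stays in a compact subset of $\mathbf C\setminus[1,\infty)$.

It follows that the Fourier transform in $u$ of $e^{-u^2}F(|z|^2\tanh^2u)$, and of each of its $z$-derivatives, is $O(e^{-b|\lambda|})$. The spectrum of $h(N\cdot)$ lies in $|\lambda|\ge\lambda_0N$, so Parseval's identity gives (ii).

For general $x_1$, denote the functions just constructed by $u^0_N$ and put $N'=N/J(x_1)$. Define

$$u_N=(J/J(x_1))^{d-\sigma/2}\,(u^0_{N'}\circ M)\ \text{ on }\bar U,\qquad u_N=0\ \text{ elsewhere}.$$

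Then (ii) follows from (10). For (i), extend the weight $(J/J(x_1))^{d-\sigma/2}$ to a smooth function $\zeta$ supported in a small neighbourhood of $\bar U$, and consider

$$(\mathcal A_Nv)(y)=\zeta(x_1+y/N)\,v\big(N'M(x_1+y/N)\big).$$

On the support of the first factor, the maps $y\mapsto N'M(x_1+y/N)$ are uniformly bi-Lipschitz and have uniformly bounded derivatives of each positive order. They converge to the identity locally in $C^\infty$. So the operators $\mathcal A_N$ are uniformly bounded on $H^n$, and $\mathcal A_Nv\to v$ for $v\in C_c^\infty$, hence for all $v\in H^n$. Since $u_N(x_1+\cdot/N)=\mathcal A_N[u^0_{N'}(\cdot/N')]$, (i) follows. ■

We now return to the model. Call two pairs $(\gamma,f)$ and $(\gamma+\delta,g)$ *close* if $\|y_{\gamma,f}-y_{\gamma+\delta,g}\|_*\le2\varepsilon\ell$. Any two fitting pairs are close.

**Lemma 3** *The following bounds hold uniformly over close pairs, as $\varepsilon\to0$.*

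*(i) For fixed $\eta$ and $n$, $\ \int K^\eta(f-g)=O(\ell^{-n})$.*

*(ii) For fixed $\beta$, if $\delta\ge0$ and $f,g\in\mathcal F_{\beta,L^*}$, then $|T(f)-T(g)|\le(\rho_\beta(g)+o(1))\,\psi_{\beta,1}$.*

**Proof.** For a Schwartz function $\phi$ put $\|\phi\|_\circ=\max_{|j|\le6d}\sup_x(1+|x|)^{6d}|\partial^j\phi(x)|$. If $|j|\le d$, all derivatives of order at most $2d$ of $\omega^j|\omega|^{2d+\gamma}\hat\phi(\omega)$ have $L_1$-norm at most $C\|\phi\|_\circ$. Therefore

$$|\partial^j\Lambda^{2d+\gamma}\phi(x)|\le C\|\phi\|_\circ(1+|x|)^{-2d}.$$

Integrate $R_\gamma f-R_{\gamma+\delta}g$ against $\Lambda^{2d+\gamma}\phi$, and integrate by parts once in each variable. This gives

$$\Big|\int f\,\Lambda^{2d}\phi-\int g\,\Lambda^{2d-\delta}\phi\Big|\le C\varepsilon\ell\,\|\phi\|_\circ.\tag{12}$$

*Proof of (i) when $|\delta|\le e^{-\sqrt\ell}$.* Let $\mathcal E$ be a locally integrable fundamental solution of the differential operator $\Lambda^{2d}$. Let $\zeta\in C_c^\infty$ equal 1 near $\bar U$, and take $\phi=\zeta\cdot(\mathcal E*(\zeta K^\eta))$. Then $\Lambda^{2d}\phi=K^\eta$ on $\bar U$ and $\|\phi\|_\circ\le C\ell^C$. The mean value theorem, applied to the multiplier, gives $\|(\Lambda^{2d-\delta}-\Lambda^{2d})\phi\|_\infty\le C|\delta|\,\|\phi\|_\circ$. By (12),

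$$\Big|\int K^\eta(f-g)\Big|\le C\ell^C\big(\varepsilon+e^{-\sqrt\ell}\big).$$

*Proof of (i) when $|\delta|>e^{-\sqrt\ell}$.* By symmetry it suffices to show that $\int K^\eta g=O(\ell^{-n})$. Put $\sigma=3d-\delta$. For $\phi\in C_c^\infty(\mathbf R^d\setminus\bar U)$ the first integral in (12) vanishes. So (1), (3) and (9) give

$$\Big|\int\phi(x)|x|^{-\sigma}V_\sigma g(x^*)\,dx\Big|\le C\varepsilon\ell e^{\sqrt\ell}\,\|\phi\|_\circ.\tag{13}$$

We turn this into a pointwise bound. Fix $0<a<1$ and an integer $q$. Choose $\varphi\in C_c^\infty(\{y:y_1>1\})$ with integral 1 and vanishing moments of orders $1,\dots,q-1$. For $|z|\le a$ and small $t>0$ let $\varphi_t=t^{-d}\varphi(\pm(\cdot-z)/t)$, with the plus sign if $z_1\ge0$ and the minus sign otherwise. The support of $\varphi_t$ lies in $\{t\le|y|\le(1+a)/2\}$.

On the ball of radius $(1+a)/2$ each derivative of $V_\sigma g$ is $O(\ell)$. By Taylor's formula,

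$$\int\varphi_t\,V_\sigma g=V_\sigma g(z)+O(\ell t^q).$$

The left-hand side is the integral in (13) for $\phi(x)=|x|^{\sigma-2d}\varphi_t(x^*)$, and $\|\phi\|_\circ\le Ct^{-15d}$. Taking $t=\varepsilon^{1/(q+15d)}$ and $q$ large, we obtain

$$\sup_{|z|\le a}|V_\sigma g(z)|\le C\varepsilon^a .$$

The function $g_a=a^{-d}g(\cdot/a)$ is supported in $a\bar U$, and $V_\sigma g_a(z)=V_\sigma g(az)$. Put $N=(1-\eta/2)N_\varepsilon/a$. Then

$$\int K^\eta g=N_\varepsilon^{d+r}\int g_a(x)\,k(N(x-ax_0))\,dx,$$

where $k$ is fixed and $\hat k$ is smooth and supported in the ball of radius $(1-\eta)/(1-\eta/2)<1$. Apply Lemma 1 with $x_1=ax_0$. By (4), its exponential factor equals $\varepsilon^{-\theta}$, where

$$\theta=\frac{(1-\eta/2)(1-a^2|x_0|^2)}{a(1-|x_0|^2)}.$$

For $a$ close to 1 we have $\theta<a$. Since the exponent $n$ in Lemma 1 is arbitrary, (i) follows.

*Proof of (ii).* Fix $\eta$ and put $w=\chi_\eta(\cdot/N_\varepsilon^2)-\chi_\eta(\cdot/N_\varepsilon)$. By (i), and by (5) applied to $1-\chi_\eta(\cdot/N_\varepsilon^2)$,

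$$T(g)-T(f)=T_w(g)-T_w(f)+o(\psi_{\beta,1}).$$

Use (12) with $\phi=K_{|\omega|^{-2d}w}$, for which $\|\phi\|_\circ\le C\ell^C$. It gives $T_w(f)=T_{|\omega|^{-\delta}w}(g)+O(\varepsilon\ell^C)$. For small $\varepsilon$ the function $(1-|\omega|^{-\delta})w$ takes values in $[0,1]$ and vanishes for $|\omega|<(1-2\eta)N_\varepsilon$. By (5),

$$|T(g)-T(f)|\le(1-2\eta)^{-\kappa}\rho_\beta(g)\psi_{\beta,1}+o(\psi_{\beta,1}).$$

Let $\eta\to0$. ■

The last lemma supplies the least favourable functions.

**Lemma 4** *Fix $0\le\gamma<\gamma+\delta<d$, $\beta>r+d/2$ and $0<\eta<1$. There are $f,g\in C_c^\infty(U)$, depending on $\varepsilon$, such that as $\varepsilon\to0$:*

*(i) $\rho_\beta(g)=1$ and $\liminf T(g)/\psi_{\beta,1}\ge(1-\eta)(1+\eta)^{-\kappa}$;*

*(ii) $T(f)=o(\psi_{\beta,1})$, and $\rho_{\beta'}(f)\to0$ for $\beta\le\beta'<\beta+\delta$;*

*(iii) $\|R_{\gamma+\delta}g-R_\gamma f\|_2=o(\varepsilon)$ and $\|R_{\gamma+\delta}g\|_2\to0$.*

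**Proof.** Let $P$ be the differential operator $\partial^\alpha\Lambda^{4d}$. Define $k$ by $\hat k=(-1)^r|\omega|^{-4d-2\beta}w$, where $w\in C_c^\infty(\mathbf R^d\setminus\bar U)$ is radial and $0\le w\le1$. Then

$$\partial^\alpha Pk(0)=(2\pi)^{-d}\int\omega^{2\alpha}|\omega|^{-2\beta}w,\qquad\rho_\beta^2(Pk)=(2\pi)^{-d}\int\omega^{2\alpha}|\omega|^{-2\beta}w^2 .$$

Taking $w=1$ on a large enough annulus, we ensure that

$$\partial^\alpha Pk(0)/\rho_\beta(Pk)\ge(1-\eta)\big(I(d,\alpha)/(2\kappa)\big)^{1/2}.\tag{14}$$

Put $N=(1+\eta)N_\varepsilon$. Choose $a\in(|x_0|,1)$ so close to 1 that

$$\tfrac\pi2(1-|x_0|^2/a^2)\,aN\ge(1+\eta/2)\,\ell .$$

Apply Lemma 2 with $\sigma=d-\delta$ and $x_1=x_0/a$, and set $v=u_{aN}(\cdot/a)$. Then $v$ is supported in $a\bar U$, and $v_N=v(x_0+\cdot/N)\to k$ in every $H^n$. For $|x|>a$, (1) and (9) give $R_\delta v(x)=A(-\delta)a^d|x|^{-\sigma}V_\sigma u_{aN}(ax^*)$. Hence, for each multi-index $j$,

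$$|\partial^jR_\delta v(x)|\le C\varepsilon^{1+\eta/2}|x|^{-\sigma-|j|},\qquad|x|\ge(1+a)/2.\tag{15}$$

Let $\zeta\in C_c^\infty(U)$ equal 1 for $|x|\le(1+a)/2$, and define

$$g=\frac{Pv}{\rho_\beta(Pv)},\qquad f=\frac{P(\zeta R_\delta v)}{\rho_\beta(Pv)} .$$

By scaling, $\rho_\beta(Pv)=N^{r+4d+\beta-d/2}\rho_\beta(Pv_N)\to\infty$, and for $0\le s<d$,

$$R_sg(x)=N^{d/2-\beta-s}\,\frac{(\partial^\alpha\Lambda^{4d-s}v_N)(N(x-x_0))}{\rho_\beta(Pv_N)}.\tag{16}$$

With $s=0$, this and (14) prove (i).

By (15), the function $D=(-\Delta)^d[(1-\zeta)R_\delta v]$ is $O(\varepsilon^{1+\eta/2})$ in every $H^n$. Comparing Fourier transforms, we find

$$R_{s+\delta}g-R_sf=\partial^\alpha\Lambda^{2d-s}D/\rho_\beta(Pv),\qquad s\in\{0,\gamma\}.$$

Both differences are therefore $o(\varepsilon)$ in every $H^n$. Together with (16), this gives (iii). It also gives $T(f)=O(N^{-\kappa-\delta})$ and $\rho_{\beta'}(f)=O(N^{\beta'-\beta-\delta})$, which is (ii). ■

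## 4 Proofs

### 4.1 Proof of the upper bound in Theorem 1.

Let $j_\varepsilon$ be the largest integer $j\in[3,\ell]$ such that $|\int K^{1/j}(f-g)|\le\ell^{-j}$ for all close pairs, and let $j_\varepsilon=3$ if there is none. By Lemma 3(i), $j_\varepsilon\to\infty$. We take $\eta_\varepsilon=1/j_\varepsilon$. This sequence depends only on $d,\alpha,x_0,\mathcal G$ and the cutoffs $\chi_\eta$.

Let $f\in\mathcal F_{\beta,L}$ with $(\beta,L)\in B$, and let $\varepsilon$ be small. On the event $\Omega_\varepsilon=\{\|W\|_*<\ell\}$ the true pair fits. Hence $(\tilde\gamma,\tilde f)$ exists and is close to it. By (5),

$$|T_\varepsilon^*-T(f)|\le\ell^{-j_\varepsilon}+(1-2\eta_\varepsilon)^{-\kappa}\psi_{\beta,L}=(1+o(1))\,\psi_{\beta,L}\quad\text{on }\Omega_\varepsilon,$$

uniformly over $B$. The error never exceeds $C\ell^{1+d+r}$. By Markov's inequality, $P(\Omega_\varepsilon^c)=O(\ell^{-n})$ for every $n$. This proves (6). ■

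### 4.2 Proof of the lower bound in Theorem 1.

Put $\bar p=\max(p,1)$. Consider two laws $P_0,P_1$ of the form (2), with target values $t_0,t_1$. Their total variation distance $\tau$ is at most $\varepsilon^{-1}$ times the $L_2$-distance between the drifts. The triangle inequality in $L_p(P_0\wedge P_1)$ gives, for every estimator,

$$\big(E_0|T_\varepsilon-t_0|^p\big)^{1/\bar p}+\big(E_1|T_\varepsilon-t_1|^p\big)^{1/\bar p}\ge\big((1-\tau)|t_1-t_0|^p\big)^{1/\bar p}.\tag{17}$$

Take $\gamma=\min\mathcal G$, $\delta=\operatorname{diam}\mathcal G$, and $f,g$ from Lemma 4. Fix $L,L'>0$ and $\beta\le\beta'<\beta+\delta$. Then $Lg\in\mathcal F_{\beta,L}$, and $Lf\in\mathcal F_{\beta',L'}$ for small $\varepsilon$. For the hypotheses $(\gamma,Lf)$ and $(\gamma+\delta,Lg)$ we have $\tau\to0$. Since $\eta$ in Lemma 4 is arbitrary, (17) yields

$$\mathcal R_{\varepsilon,\beta,L}(T_\varepsilon)^{1/\bar p}+\mathcal R_{\varepsilon,\beta',L'}(T_\varepsilon)^{1/\bar p}\ge(1-o(1))\,\psi_{\beta,L}^{p/\bar p},\tag{18}$$

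uniformly over all estimators. This implies (8). To obtain (7), take $\beta=\beta_*$, $L=L'=L^*$ and $\beta'=\min(\beta^*,\beta_*+\delta/2)$, and note that $\psi_{\beta',L'}=o(\psi_{\beta,L})$. ■

### 4.3 Proof of Theorem 2.

The lower bound follows from (18) with $\beta'=\beta$, $L=L^*$ and $L'=L_*$.

For the upper bound put $\theta=L^*/(L_*+L^*)$. Take two fitting pairs with functions $f,g\in\mathcal F_{\beta,L^*}$. By Lemma 3(ii),

$$|T(f)-T(g)|\le(1+o(1))\max\{L(f),L(g)\}\,\psi_{\beta,1}\le\theta_\varepsilon\,(L(f)+L(g))\,\psi_{\beta,1},$$

where $\theta_\varepsilon\to\theta$ is non-random. So the closed intervals with centres $T(f)$ and half-lengths $\theta_\varepsilon L(f)\psi_{\beta,1}$ meet pairwise, and hence they have a common point. By its definition, $T_\varepsilon^\circ$ is such a point.

On $\Omega_\varepsilon$ the true pair fits. If the true function lies in $\mathcal F_{\beta,L}$ with $L\in[L_*,L^*]$, then $L(f)\le L$, and $|T^\circ_\varepsilon-T(f)|\le\theta_\varepsilon\psi_{\beta,L}$. Finally $|T^\circ_\varepsilon|\le C$, so the contribution of $\Omega_\varepsilon^c$ is negligible. ■

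### 4.4 Proof of Theorem 3.

#### 4.4.1 Upper bound.

Define

$$Z=\Big|\int\phi_1dW\Big|+\sup_{s\in\mathcal G}\Big|\int\Lambda^s\phi_0\,dW\Big|+\sum_{j\ge0}2^{-j(d+r)}\sup_{s\in\mathcal G}\Big|\int\Lambda^sK_{w_j}dW\Big| .$$

Each supremum is at most the absolute value at $\gamma_*$ plus the integral of the absolute value of the $s$-derivative. The $L_2$-norms of $\Lambda^sK_{w_j}$ and of its $s$-derivative are at most $C(1+j)2^{j(\gamma^*+r+d/2)}$. Since $\gamma^*<d/2$, we get $(EZ^q)^{1/q}\le C\sqrt q$ for $q\ge1$. So all exponential moments of $Z$ are finite.

In particular $P(Z>\ell/2)=O(\varepsilon^n)$ for every $n$. As $|T_\varepsilon^+|\le C\varepsilon^{-C}(1+Z)$, it suffices to work on the event $\{Z\le\ell/2\}$.

Put $m=\int f$, $t_j=T_{w_j}(f)$ and $b_j(x)=\min\{x2^{j(d+r)},2^{-j\kappa}\}$. The bound $|\hat f|\le m\le C$ and the Cauchy inequality give the first of the following estimates. The second follows from $\kappa+d+r=\beta+d/2$:

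$$|t_j|\le\int|\omega^\alpha w_j\hat f|\le Cb_j(m),\qquad\sum_jb_j(x)\le Cx^\vartheta.\tag{19}$$

On $\bar U$ we have $c\le R_\gamma\phi_1\le C$, uniformly in $\gamma\in\mathcal G$. The lower bound holds because $A(-\gamma)\int_U|x|^{\gamma-d}dx\ge c$ for $0<\gamma\le\gamma^*$. Thus the mean of $\int\phi_1dY_\varepsilon$ lies between $cm$ and $Cm$.

If $\int\phi_1dY_\varepsilon\le\varepsilon\ell$, then $m\le C\varepsilon\ell$ and $T_\varepsilon^+=0$. By (19) the error is $|\sum_jt_j|\le C(\varepsilon\ell)^\vartheta$.

Otherwise $m\ge c\varepsilon\ell$. Put $\delta=\hat\gamma-\gamma$. The mean of $\int\Lambda^s\phi_0\,dY_\varepsilon$ is $\int f\Lambda^{s-\gamma}\phi_0$, which vanishes at $s=\gamma$. By (1), (3) and positivity, its modulus is at least $c|s-\gamma|m$. The definition of $\hat\gamma$ therefore gives

$$|\delta|\ell\le CZ\,\varepsilon\ell/m\le CZ.\tag{20}$$

Let $t_j'=T_{|\omega|^\delta w_j}(f)$ and $\lambda_j=\varepsilon\ell\,2^{j(d+r)}$. For $2^j\le1/\varepsilon$ we have

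$$|t_j'-t_j|\le C|\delta|\ell\,e^{|\delta|\ell}\,b_j(m).$$

For $j\ge1$ this holds because $|\log|\omega||\le\ell$ on the support of $w_j$. For $j=0$ it holds because $|\omega|^{-d/2}\log|\omega|$ is integrable near the origin.

Since $|X_j-t_j'|\le\lambda_j/2$, the thresholded value of $X_j$ differs from $t_j'$ by at most $\min(|t_j'|,2\lambda_j)$. Using (19) and (20), we conclude that

$$|T_\varepsilon^+-T(f)|\le2\sum_{2^j\le1/\varepsilon}|t'_j-t_j|+\sum_j\min(|t_j|,2\lambda_j)+C\varepsilon^\kappa\le CZe^{CZ}\,\varepsilon\ell\,m^{\vartheta-1}+C(\varepsilon\ell)^\vartheta .$$

As $\vartheta<1$ and $m\ge c\varepsilon\ell$, this is at most $Ce^{CZ}(\varepsilon\ell)^\vartheta$. Taking $p$-th moments proves the upper bound.

#### 4.4.2 Lower bound.

Put $N=(\varepsilon\ell)^{-1/(\beta+d/2)}$ and $\delta=1/\log N\asymp1/\ell$. Take non-negative functions $k\in C_c^\infty$ with $\partial^\alpha k(0)\ne0$ and $\zeta\in C_c^\infty(U)$ with $\zeta=1$ near $x_0$. For a small constant $c_0>0$ define

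$$g=c_0N^{d/2-\beta}k(N(\cdot-x_0)),\qquad f=\zeta R_\delta g,\qquad D=R_\delta g-f .$$

Both $f$ and $g$ are non-negative. We have $\|g\|_1\le Cc_0\varepsilon\ell$ and $A(-\delta)\le C\delta$. By (1), $D$ and each of its derivatives are bounded by $Cc_0\varepsilon(1+|x|)^{\delta-d}$.

Thus, for small $\varepsilon$, the norm of $D$ is at most $Cc_0\varepsilon$ in each $H^n$, and also in $L_q$ with $1/q=1/2+\gamma_*/d<1$. The Hardy–Littlewood–Sobolev inequality $\|R_{\gamma_*}D\|_2\le C\|D\|_q$ (Stein (1970), Chapter V) gives

$$\|R_{\gamma_*+\delta}g-R_{\gamma_*}f\|_2\le Cc_0\varepsilon .$$

Since $N^{-\delta}=e^{-1}$, we have $R_\delta g=e^{-1}c_0N^{d/2-\beta}(R_\delta k)(N(\cdot-x_0))$. Moreover $R_\delta k\to k$ in every $H^n$. So for small $c_0$ both functions belong to $\mathcal F_{\beta,L}$, and

$$T(g)-T(f)=c_0\big(1-e^{-1}+o(1)\big)\,\partial^\alpha k(0)\,(\varepsilon\ell)^\vartheta .$$

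For small $c_0$ the hypotheses $(\gamma_*,f)$ and $(\gamma_*+\delta,g)$ satisfy $\tau\le1/2$, and (17) completes the proof. ■

### 4.5 Proof of Remark 3.

Apply Lemma 4 to the orders 0 and $\gamma$. Since $f$ vanishes outside $U$, the norm of $R_\gamma g$ in $L_2(\mathbf R^d\setminus U)$ is $o(\varepsilon)$. Inequality (17) for the hypotheses $\pm Lg$ gives the lower bound.

For the upper bound, define $T_\varepsilon^*$ as before with the known $\gamma$, after multiplying both drift and noise by the indicator of $\mathbf R^d\setminus U$. Let $g$ be the difference of the functions in two close pairs. Integrating $R_\gamma g$ against $\Lambda^{2d}\phi$, with $\phi\in C_c^\infty(\mathbf R^d\setminus\bar U)$, gives (13) with $\sigma=3d-\gamma$, because $A(2d-\gamma)\ne0$. The argument following (13) yields $\int K^\eta g=O(\ell^{-n})$, and Section 4.1 applies without change. ■
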